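# Regret Diffusion in Social Networks: The Coupling Threshold and Equilibrium Learning in Arbitrary Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when agents who share regrets over a network learn a correlated equilibrium. Gharehshiran, Hoiles and Krishnamurthy stated that payoff-based regret matching with linear diffusion does so in symmetric games on undirected graphs. We first show that, if agents transmit only the positive parts of their regrets, the conclusion holds in every finite game and on directed, history-dependent networks. The tolerance is explicit, and the deviation bounds are exponential and uniform in time. We also characterize the monotone Lipschitz message rules that are safe in all games on undirected networks. We then locate the range of validity of linear diffusion on every connected graph, up to constant factors. With exploration rate $\delta$, there is a threshold at coupling strength of order $1/\delta$. Above it, play in symmetric games approaches the exchangeable equilibria, a refinement of correlated equilibrium. Below it, symmetry can break spontaneously and play stays away from the correlated equilibria. In particular, the original statement on global behavior is false on every connected graph.

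## I. Introduction

Members of a social network learn from their own payoffs and from what their neighbors report. When the neighbors face the same decision problem, such reports are additional data. In a game this need not be so. Two agents with identical preferences may settle into different roles, and the experience of one then misleads the other.

Gharehshiran, Hoiles and Krishnamurthy [1] proposed an algorithm in which regret-matching agents average their regret matrices over a graph. Their main result [1, Theorem IV.1] concerns symmetric games, undirected graphs and a vanishing step size. It makes two assertions for small exploration rates: the fused regrets approach a neighborhood of the negative orthant, and the empirical play approaches the approximate correlated equilibria. This paper strengthens the first assertion, and corrects and extends the second.

### A. Main Ideas and Organization

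Sec. II describes the game, and Sec. III the algorithm. Sec. IV states the results, which are proved in the appendices.

*1) Learning in arbitrary games:* An agent's true regret differs from her fused regret by the net amount she has passed to her neighbors. If only positive parts are exchanged, this amount is small whenever the fused regrets are. Theorem 1 thereby obtains both conclusions of [1] without symmetry of the game or the network. Theorem 3 shows that withholding negative regrets is also necessary.

*2) The threshold for linear diffusion:* For the rule of [1], Theorem 2 identifies the worst-case equilibrium gap in symmetric games. For a fixed graph whose weights are scaled to strength $\gamma$, the gap has order $\sqrt\delta+\min\{1,\gamma\}$ when $\gamma\delta$ is small, and order $\sqrt\delta$ when $\gamma\delta$ is large. The setting of [1], with $\gamma$ fixed and $\delta$ small, falls in the first range. The main technical step is the lower bound. Starting from zero regrets, sampling noise singles out one agent, and diffusion then prevents her neighbors from best responding to her.

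### B. Literature

*Regret-based learning:* Regret matching and its payoff-based form are due to Hart and Mas-Colell [2], [3]. Its analysis by stochastic approximation is developed in [4], [5]. Other payoff-based algorithms, which compute a stationary distribution in each period, have average swap regret of order $n^{-1/2}$ [6], [7]. In these works no agent fuses the regrets of another. Our results concern the effect of fusion, and we do not claim a faster rate than [7].

*Cooperation over networks:* Diffusion strategies are surveyed in [8]. The cooperative bandit model of [9] gives all agents the same loss sequence, which excludes the effect studied here. The recent networked dynamics of [10] exchange content/discontent signals rather than regrets. The closest result known to us remains [1].

*Tools:* We use the quadratic potential and balance identity of [2], and averaging by the Poisson equation [11]. That strong diffusion enforces agreement is a classical idea for reaction–diffusion systems [12]. Escape from unstable equilibria through noise is familiar from [13]; we prove the version we need. Exchangeable equilibria were introduced by Stein, Ozdaglar and Parrilo [14].

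## II. Non-Cooperative Games on a Social Network

### A. Game and Network Model

There are $K\ge2$ agents, each with $A\ge2$ actions. Agent $k$ receives $u^k(a)$ at the profile $a=(a^k,a^{-k})$. Payoffs are scaled so that each $u^k$ takes values in an interval of length $2$. The game is *symmetric* if all agents have the same payoff function of their own action and the multiset of the other actions.

The network is a matrix $C=[c_{kl}]$ with nonnegative off-diagonal entries and zero row sums. Its *coupling strength* is $\gamma=\max_k|c_{kk}|$. If $C$ is symmetric, $\lambda$ denotes the second smallest eigenvalue of $-C$. It is positive exactly when the graph is connected. In [1], $C$ is symmetric and $\gamma\le1$.

### B. Correlated and Exchangeable Equilibria

For actions $i\ne j$ and a distribution $z$ on profiles, put
$$G^k_{ij}(a)=\mathbf 1\{a^k=i\}\,[u^k(j,a^{-k})-u^k(a)],\qquad \operatorname{gap}(z)=\max_{k,\,i\neq j}\Big(\sum_a z(a)G^k_{ij}(a)\Big)^+ .$$
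Then $z$ is a *correlated $\epsilon$-equilibrium* if and only if $\operatorname{gap}(z)\le\epsilon$.

Let $\mathcal M$ be the convex hull of the distributions $\sigma^{\otimes K}$, where $\sigma$ is a mixed action. An *exchangeable equilibrium* of a symmetric game is a correlated equilibrium that belongs to $\mathcal M$.

## III. Regret-Based Learning With Diffusion

### A. Decision Strategy

Fix an exploration rate $\delta\in(0,1)$, an inertia parameter $\mu\ge2A$, and a step size $0<\varepsilon\le1/(2+\gamma)$. It is convenient to measure exploration by
$$\nu=\mu\delta/(1-\delta).$$
A regret matrix $R^k$ defines a stochastic matrix with off-diagonal entries
$$P_{ij}(R^k)=(1-\delta)\min\Big\{\frac{(R^k_{ij})^+}{\mu},\frac1A\Big\}+\frac\delta A .\tag{1}$$
All its entries are at least $\delta/A$, and its diagonal entries are at least $1/A$.

### B. The Algorithm

A *message function* is a nondecreasing, 1-Lipschitz map $\Phi:\mathbb R\to\mathbb R$, applied entrywise.

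**Algorithm 1.** Start with $R^k_0=0$ and uniform $p^k_0$. For $n=0,1,\dots$, each agent $k$ performs the following steps.

1. *Act.* Draw $a^k_{n+1}\sim p^k_n$, independently of the other agents given the past, and observe $u^k(a_{n+1})$.
2. *Estimate.* For $i\ne j$, set
$$F^k_{n+1,ij}=u^k(a_{n+1})\Big[\frac{p^k_n(i)}{p^k_n(j)}\mathbf 1\{a^k_{n+1}=j\}-\mathbf 1\{a^k_{n+1}=i\}\Big].$$
3. *Fuse and update.* Set
$$R^k_{n+1}=(1-\varepsilon)\Big[R^k_n+\varepsilon\sum_l c_{kl}\Phi(R^l_n)\Big]+\varepsilon F^k_{n+1},\tag{2}$$
and let $p^k_{n+1}$ be row $a^k_{n+1}$ of $P(R^k_{n+1})$.

*Linear diffusion*, $\Phi(x)=x$, is the algorithm of [1] with weight matrix $I+\varepsilon C$. We call the choice $\Phi(x)=x^+$ *rectified diffusion*. Under this rule an agent keeps her negative regrets but does not transmit them.

## IV. Emergence and Failure of Equilibrium Behavior

### A. Global Behavior

As in [1], global behavior is the discounted empirical distribution
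$$z_1=\mathbf e_{a_1},\qquad z_n=(1-\varepsilon)z_{n-1}+\varepsilon\,\mathbf e_{a_n},$$
where $\mathbf e_a$ is the point mass at $a$. Local behavior is measured by $d_n=\max_k\|(R^k_n)^+\|$. Norms are Euclidean unless indicated.

The letter $\Gamma$ denotes constants that may depend on the game, $\mu$, $\delta$ and $\gamma$, but not on $\varepsilon$ or $n$. We write $Z_n\preccurlyeq b$ if
$$\Pr\{Z_n>b+2(1-\varepsilon)^n+\alpha\}\le\Gamma e^{-\alpha^2/(\Gamma\varepsilon)}\quad\text{for all } n\ge1,\ \alpha>0 .$$

### B. Main Results

**Theorem 1 (Rectified diffusion).** *Let $\Phi(x)=x^+$ and let the game be arbitrary. The matrix $C$ need not be symmetric, and may change in each period as a function of the past, subject to $|c_{kk}|\le\gamma$. Then*
$$d_n\preccurlyeq\sqrt{2\nu},\qquad \operatorname{gap}(z_n)\preccurlyeq(1+\gamma)\sqrt{2\nu}.$$

Thus both conclusions of [1] hold with tolerance $\epsilon$ as soon as $\nu\le\epsilon^2/(2(1+\gamma)^2)$. This requirement does not involve the number of agents.

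**Theorem 2 (Linear diffusion).** *Let $\Phi(x)=x$, and let $C$ be fixed and symmetric with $\lambda>0$.*

*(i) In every game, $d_n\preccurlyeq\sqrt{2\nu}$ and $\operatorname{gap}(z_n)\preccurlyeq\sqrt{2\nu}+4\gamma$.*

*(ii) Suppose the game is symmetric and $\lambda\nu\ge8A$, for which $\lambda\ge4/\delta$ suffices. Then*
$$\operatorname{gap}(z_n)\preccurlyeq\sqrt{2\nu},\qquad\operatorname{dist}(z_n,\mathcal M)\preccurlyeq0 .$$

*(iii) For every $K\ge2$ and $M\ge1$ there are a symmetric two-action game and a constant $c>0$ with the following property. If $\gamma\le M\lambda$ and $(1+\gamma)\nu\le c$, then*
$$\Pr\{\operatorname{gap}(z_n)\ge c\min\{1,\gamma\}\}\to1$$
*whenever $\varepsilon\to0$, $\varepsilon n/\log(1/\varepsilon)\to\infty$ and $n\le\exp(\varepsilon^{-1/4})$.*

Every fixed connected network satisfies the hypotheses of (iii) for some $M$ and all small $\delta$. Hence part (ii) of [1, Theorem IV.1] fails for each such network. The last step of the proof sketch in [1] identifies the fused regrets with the regrets of $z_n$. Equation (6) below gives their difference.

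To summarize Theorem 2, let $g^*$ be the *worst-case limiting gap* of linear diffusion. This is the least $g$ such that $\Pr\{\operatorname{gap}(z_n)>g+\alpha\}\to0$ for every symmetric two-action game and every $\alpha>0$, whenever $\varepsilon\to0$ and $\varepsilon n\to\infty$.

**Corollary 1.** *Let $C$ be symmetric with $0<\gamma\le M\lambda$, and let $\nu\le1$. Up to factors depending only on $K$ and $M$,*
$$g^*\asymp\begin{cases}\sqrt\nu+\min\{1,\gamma\},&(1+\gamma)\nu\le c,\\ \sqrt\nu,&\lambda\nu\ge16.\end{cases}$$

The last theorem identifies the messages that can safely be exchanged. Recall that true regrets lie in $[-2,2]$.

**Theorem 3 (Safe messages).** *Let $C$ be fixed and symmetric.*

*(i) If $\Phi$ is constant on $[-2,0]$, then $\operatorname{gap}(z_n)\preccurlyeq(1+\gamma)\sqrt{2K\nu}$ in every game.*

*(ii) Otherwise, for $K=2$ and any $\gamma>0$, there are a game and $g>0$ such that, for every $\delta$, $\Pr\{\operatorname{gap}(z_n)\ge g\}\to1$ as $\varepsilon\to0$ and $\varepsilon n\to\infty$.*

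### C. Example: An Entry Game

The game in Theorem 2(iii) has actions $0$ (stay out) and $1$ (enter), with
$$u^k(a)=\frac{a^k}{K}\Big(\theta-\sum_{l\ne k}a^l\Big),\qquad\theta=\frac1{300KM}.\tag{3}$$
A lone entrant gains a little, and simultaneous entrants lose. Below the threshold, one agent becomes the regular entrant. Her regret for entering is negative. Once fused, it offsets her neighbors' positive regret for entering, so they continue to enter too often.

Above the threshold, the same game has a very different outcome. Consider an exchangeable equilibrium with random common entry probability $y$, and put $y^*=\theta/(K-1)$. The equilibrium constraints read
$$\mathbb E[y(y-y^*)]\le0\le\mathbb E[(1-y)(y-y^*)].$$
Combining them with weights $1-y^*$ and $y^*$ gives $\mathbb E(y-y^*)^2\le0$. The only exchangeable equilibrium is therefore the symmetric Nash equilibrium. By Theorem 2(ii) and compactness, strongly coupled agents approach it when $\delta$ is small.

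## V. Summary

Exchanging positive regrets leads to approximate correlated equilibrium in every game and on every network of bounded coupling strength. Exchanging signed regrets is reliable in symmetric games only when the coupling vanishes or is at least of order $1/\delta$. Sufficiently strong coupling also selects exchangeable equilibria. We have located the threshold up to a factor depending on $K$ and $M$; its exact constant is not determined here.

## Appendix A: Stochastic Averaging

Call a random process *negligible* if its $L^p$ norm is at most $\Gamma\sqrt{p\varepsilon}$ for all $p\ge1$, uniformly in time. We write $\mathcal N$ for any such process. By Minkowski's inequality, the class is closed under sums and discounted time averages. Its members satisfy $\Pr\{\|\mathcal N\|>\alpha\}\le\Gamma e^{-\alpha^2/(\Gamma\varepsilon)}$.

The fusion map in brackets in (2) is monotone in every coordinate and fixes constant vectors. Since the entries of $F$ are bounded by $\Gamma$, it follows that
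$$\|R_n\|\le\Gamma,\qquad\|R_{n+1}-R_n\|\le\Gamma\varepsilon.$$

For $R=(R^k)_k$, let $\sigma^k$ be the stationary distribution of $P(R^k)$. Put $\mathbf P_R=\bigotimes_kP(R^k)$ and $\pi_R=\bigotimes_k\sigma^k$.

**Lemma A.1.** *Let $f(R,a,a')$ be bounded and Lipschitz in $R$, and set $\bar f(R)=\sum_{a,a'}\pi_R(a)\mathbf P_R(a,a')f(R,a,a')$. For $n\ge1$,*
$$f(R_n,a_n,a_{n+1})-\bar f(R_n)=m_{n+1}+h_n-h_{n+1}+O(\varepsilon),\tag{4}$$
*where the $m_n$ are bounded martingale differences and the $h_n$ are bounded. Hence, conditionally on the past at any $n_0\ge1$, the process*
$$\varepsilon\sum_{t=n_0}^{n-1}(1-\varepsilon)^{n-1-t}\,[f(R_t,a_t,a_{t+1})-\bar f(R_t)]$$
*is negligible.*

*Proof.* Put $f_R(a)=\sum_{a'}\mathbf P_R(a,a')f(R,a,a')$. All entries of $\mathbf P_R$ are at least $(\delta/A)^K$. Therefore
$$h_R=(I-\mathbf P_R+\mathbf 1\pi_R)^{-1}(f_R-\bar f(R))$$
is bounded and Lipschitz in $R$, and it solves $h_R-\mathbf P_Rh_R=f_R-\bar f(R)$. Take $h_n=h_{R_n}(a_n)$. Let $m_{n+1}$ be $f(R_n,a_n,a_{n+1})+h_{R_n}(a_{n+1})$ minus its conditional mean. This gives (4). Azuma's inequality and summation by parts give the last claim. ∎

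The first period contributes only $O(\varepsilon)$, so these sums may also start at $0$.

The matrices $F_{n+1}$ and $G(a_{n+1})$ have the same conditional mean. Their common stationary average is the Lipschitz function
$$H^k_{ij}(R)=\sigma^k_i\,(v^k_j-v^k_i),\qquad v^k_j=u^k(j,\sigma^{-k}).$$
It satisfies $|H^k_{ij}|\le2\sigma^k_i$.

Let $T_n=\varepsilon\sum_{t=1}^n(1-\varepsilon)^{n-t}G(a_t)$. The regrets of $z_n$ are the entries of $T_n+(1-\varepsilon)^nG(a_1)$.

Subtract from $R_n$ and $T_n$ the sums of Lemma A.1 for $F$ and $G$, respectively. Interpolate the results linearly on the time scale $t=\varepsilon n$, and call them $r(t)$ and $s(t)$. Then $R_n=r(\varepsilon n)+\mathcal N$ and $T_n=s(\varepsilon n)+\mathcal N$. By (2), almost everywhere,
$$\dot r=-r+C\Phi(r)+H(r)+\mathcal N,\qquad\dot s=-s+H(r)+\mathcal N,\tag{5}$$
with $r(0)=s(0)=0$. Here $C$ acts on the agent index. The difference $q=s-r$ satisfies
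$$\dot q=-q-C\Phi(r)+\mathcal N.\tag{6}$$
The construction can be restarted at any $n_0$, with $r(\varepsilon n_0)=R_{n_0}$ and conditionally negligible errors.

Two further facts are used below. The first is the *maximum principle*: $(CV)_k\le0$ whenever $V_k=\max_lV_l$. Applied to (5), it gives
$$|r^k_{ij}|\le2+\mathcal N.\tag{7}$$
The second is the *balance identity*. Stationarity gives $\sum_{i,j}\sigma^k_iP_{ij}(v^k_j-v^k_i)=0$, so by (1),
$$\sum_{i\ne j}\Big[\min\{(r^k_{ij})^+,\mu/A\}+\nu/A\Big]H^k_{ij}(r)=0.\tag{8}$$

## Appendix B: Proofs of Theorems 1, 2(i)–(ii) and 3

*Step 1: Fused regrets.* Let $V_k=\frac12\|(r^k)^+\|^2$. Since $\mu/A\ge2$, equations (7) and (8) give $\langle(r^k)^+,H^k\rangle\le2\nu+\mathcal N$. For both linear and rectified diffusion, convexity gives
$$x^+\,(\Phi(x')-\Phi(x))\le\tfrac12(x'^+)^2-\tfrac12(x^+)^2 .$$
Hence
$$\dot V_k\le-2V_k+(CV)_k+2\nu+\mathcal N.$$
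The maximum principle yields $\max_kV_k\le\nu+\mathcal N$. This proves $d_n\preccurlyeq\sqrt{2\nu}$. Neither this step nor Appendix A requires $C$ to be symmetric or constant.

*Step 2: True regrets.* For rectified diffusion, entrywise,
$$-(Cr^+)^k\le\gamma\,(r^k)^+\le\gamma\sqrt{2\nu}+\mathcal N.$$
By (6), $s=r+q\le(1+\gamma)\sqrt{2\nu}+\mathcal N$. This proves Theorem 1. For linear diffusion, (7) gives $-(Cr)^k\le4\gamma+\mathcal N$, which proves Theorem 2(i).

*Step 3: Strong coupling.* Write $P(r^k)=(1-\delta)Q^k+(\delta/A)\mathbf 1\mathbf 1^{\top}$, where $Q^k$ is stochastic. Then
$$\sigma^k-\sigma^l=(1-\delta)\big[(\sigma^k-\sigma^l)Q^k+\sigma^l(Q^k-Q^l)\big].$$
Each row of $Q^k-Q^l$ has $\ell_1$ norm at most $2\sqrt A\,\|r^k-r^l\|/\mu$. Therefore
$$\|\sigma^k-\sigma^l\|_1\le(2\sqrt A/\nu)\,\|r^k-r^l\|.$$

In a symmetric game, agents $k$ and $l$ face the same opponents, except that one faces $\sigma^l$ and the other $\sigma^k$. It follows that
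$$|H^k_{ij}-H^l_{ij}|\le2|\sigma^k_i-\sigma^l_i|+2\sigma^l_i\|\sigma^k-\sigma^l\|_1,$$
and so $\|H^k-H^l\|\le(8A/\nu)\|r^k-r^l\|$.

Let $\perp$ denote subtraction of the average over agents. Summing squares over all pairs gives $\|H^\perp\|\le(8A/\nu)\|r^\perp\|$. By (5),
$$\tfrac{d}{dt}\|r^\perp\|\le-(1+\lambda-8A/\nu)\|r^\perp\|+\mathcal N.$$
If $\lambda\nu\ge8A$, then $r^\perp$ is negligible. So are $Cr=Cr^\perp$ and, by (6), $q$. Thus $\operatorname{gap}(z_n)\preccurlyeq\sqrt{2\nu}$.

Moreover, $\pi_{R_n}=(\sigma^1)^{\otimes K}+\mathcal N$. Lemma A.1 with $f=\mathbf e_{a'}$ now gives $\operatorname{dist}(z_n,\mathcal M)\preccurlyeq0$. This proves Theorem 2(ii).

*Step 4: Safe messages.* For symmetric $C$ and any $x\in\mathbb R^K$,
$$\langle x^+,C\Phi(x)\rangle=-\sum_{k<l}c_{kl}(x_k^+-x_l^+)(\Phi(x_k)-\Phi(x_l))\le0.$$
The argument of Step 1, summed over agents, gives $\sum_kV_k\le K\nu+\mathcal N$. If $\Phi$ is constant on $[-2,0]$, then (7) gives $-(C\Phi(r))^k\le\gamma(r^k)^++\mathcal N$. Theorem 3(i) follows as in Step 2.

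*Step 5: Unsafe messages.* For games with actions $\{0,1\}$, write
$$x_k=r^k_{10},\qquad\tilde x_k=r^k_{01},\qquad y_k=\sigma^k_1 .$$
By (1),
$$y_k\ge Y(x_k):=\frac{\nu}{2(\nu+x_k^+)},\quad\text{with equality if }\tilde x_k\le0\text{ and }x_k\le2.\tag{9}$$

Suppose $\Phi(-2)<\Phi(0)$, and take $u^1=-2a^1$ and $u^2=2a^2$. Then $H^1_{10}=2y_1$, $H^2_{10}=-2y_2$ and $H^2_{01}=2(1-y_2)$.

Suppose Theorem 3(ii) fails for this game. Then for each integer $j$ there are a value of $\delta$ and a sample path with terminal time at least $j$, terminal gap below $1/j$, and errors below $1/j$ over the last $j$ time units. Shift the terminal times to $0$.

By (5), $y_1\to0$ and $y_2\to1$ locally in $L^1$. On compact intervals the paths $x$ are eventually uniformly bounded and uniformly Lipschitz. A subsequence therefore converges to a bounded path on $(-\infty,0]$.

In the limit, (9) gives $x_1\ge0$. The sum satisfies $\frac d{dt}(x_1+x_2)=-(x_1+x_2)-2$, so boundedness forces $x_1+x_2=-2$. Hence $x_2\le-2$, and
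$$\dot x_1\le-\gamma\,[\Phi(0)-\Phi(-2)]<0\quad\text{on }(-\infty,0].$$
This contradicts boundedness. ∎

## Appendix C: Proofs of Theorem 2(iii) and Corollary 1

Consider the game (3) with the notation of (9). Put
$$y_{-k}=\sum_{l\ne k}y_l,\qquad D=K/\theta,\qquad\eta=\sqrt{(1+\gamma)\nu},\qquad t^*=\varepsilon n.$$
We will choose a small $\beta\le1$, a large $B$, and then an upper bound on $\eta$, all depending only on $K$ and $M$. Constants in $O(\cdot)$ also depend only on $K$ and $M$. The symbol $o(1)$ refers to $\varepsilon\to0$ with everything else fixed.

Since $n\le\exp(\varepsilon^{-1/4})$, a union bound shows that, with probability tending to one, all errors in Appendix A are at most $\Gamma\varepsilon^{1/3}$ up to time $t^*$. Outside Lemma C.1 we work on this event. Then
$$\dot x_k=-x_k+(Cx)_k+y_k(y_{-k}-\theta)/K+o(1).\tag{10}$$
In this game $|H^k_{ij}|\le1$. The entries of $r$ are thus at most $1+o(1)$, and the cap in (1) is inactive.

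*Step 1: Two a priori bounds.* Let $\varphi(x)=\frac12(x^+)^2+\frac\nu2x$ and $N_k=\varphi(x_k)+\varphi(\tilde x_k)$. Convexity and (8) give
$$\dot N_k\le-N_k+(CN)_k+o(1).$$
By the maximum principle $N_k\le o(1)$, and hence $x_k+\tilde x_k\le o(1)$. By (9),
$$y_k=Y(x_k)\quad\text{whenever }x_k\ge\nu/2.\tag{11}$$
In particular, $x_k^+y_k\le\nu/2$ at all times.

Next let $V=\frac12\|x^+\|^2$. Since $\langle x^+,Cx\rangle\le\langle x^+,Cx^+\rangle$,
$$\dot V\le-2V-\lambda\|(x^+)^\perp\|^2+\sum_kx_k^+y_k(y_{-k}-\theta)/K+o(1).$$
Suppose $\max_kx_k\ge2D\nu$. There are two cases.

- If $\min_kx_k\ge D\nu$, then every $y_k\le\theta/(2K)$. The sum is nonpositive, and $\dot V<0$.
- Otherwise $\|(x^+)^\perp\|^2\ge(\max_kx_k)^2/8$, and
$$\dot V\le-\frac{1+\gamma}{8M}(\max_kx_k)^2+\frac{K\nu}2+o(1).$$

Thus $V$ decreases whenever $\max_kx_k$ exceeds a suitable multiple of $\nu/\eta$. Consequently there is a constant $\zeta=O(\nu/\eta)$ such that
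$$\max_kx_k\le\zeta,\qquad(1+\gamma)\zeta=O(\eta).\tag{12}$$

*Step 2: The set of contenders shrinks.* Introduce fast time $\tau=t/\nu$, and denote derivatives in $\tau$ by a prime. Put
$$X_k=x_k/\nu,\qquad w_k=K(1+X_k)^2 .$$
As long as all $X_k\ge1/2$, (11) gives $y_k=\omega(w_k)$, where $\omega(w)=\sqrt{K/(4w)}$. Equation (10) becomes
$$w_k'=y_{-k}-\theta+b_k(w)+o(1),\qquad b_k=\frac{K\,((C-I)x)_k}{y_k}.\tag{13}$$
On the box $\nu/2\le x_k\le2\zeta$, we have
$$|b_k|=O(\eta/y_k),\qquad|\partial b_k/\partial w_l|=O(\eta).\tag{14}$$
These bounds follow from (12), from $1/y_k=O(1/\eta)$, and from the identities $\partial x_l/\partial w_l=\nu y_l/K$ and $\partial(1/y_k)/\partial w_k=2y_k/K$.

The solution of (5) without errors is the same for all agents, by uniqueness. While its common value $X$ is at most $3$, we have $y\ge1/8$, so (10) bounds $X'$ below by a positive constant. It therefore reaches $X=3$ at some time $t_0$. By Gronwall's inequality, the actual path has $X_k(t_0)=3+o(1)$ for all $k$.

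From time $t_0$, define
$$\Delta_l=w_l-\min_kw_k,\qquad J=\{l:\Delta_l<\beta\}.$$
We call $J$ the set of *contenders*. Until $X_{\min}$ first reaches $1$, equations (13) and (14) give the following for small $\eta$.

(a) At $X_{\min}=D$, the minimum of $w$ has derivative at most $-\theta/2+O(\eta)<0$. Hence $X_{\min}\le D$.

(b) If $|J|\ge2$ and $X_{\min}=2$, a second contender has $y\ge1/8$. The minimum of $w$ then has derivative at least $1/8-\theta-O(\eta)>0$.

(c) If $\Delta_l\in[\beta,B]$, then $\Delta_l'\ge\omega(w_{\min})-\omega(w_{\min}+\beta)-O(\eta)$. This is bounded below by a positive constant.

By (c), $J$ can only shrink. An agent who leaves it reaches $\Delta_l\ge B$ within bounded fast time and stays there. By (a) and (b), $X_{\min}\in[2,D]$ as long as $|J|\ge2$.

*Step 3: Noise breaks every tie.* For $|J|\ge2$, let $\mathcal S_J$ be the set of regret states, within the bound $\|R\|\le\Gamma$ of Appendix A, whose coordinates satisfy
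$$x_k+\tilde x_k\le\nu/4,\quad x_k\le2\zeta\ \ (\text{all }k),\qquad1\le X_{\min}\le D+1,$$
$$\Delta_l\le2\beta\ \ (l\in J),\qquad\Delta_l\ge B/2\ \ (l\notin J).$$

**Lemma C.1.** *For suitable $\beta$, $B$ and small $\eta$, there is $p>0$ such that the following holds for all small $\varepsilon$. From any regret state in $\mathcal S_J$ and any action profile, the iterates leave $\mathcal S_J$ within $\Gamma\varepsilon^{-1}\log(1/\varepsilon)$ periods with probability at least $p$.*

*Proof.* Run two independent copies of the algorithm from the given state. It suffices to bound away from one the probability that both remain in $\mathcal S_J$. For $\xi\in\mathbb R^K$, let $\bar\xi$ be its average over $J$, and define
$$U=\max_{k\in J}|\xi_k-\bar\xi|,\qquad W=|\bar\xi|+\tfrac12\max_{l\notin J}|\xi_l|,\qquad\chi(\xi)=U-W.$$
An empty maximum is zero. The function $\chi$ is positively homogeneous, and it is positive on a nonempty open cone.

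*Initial separation.* Choose a fixed $t_1>0$ so small that both copies keep $x_k>\nu/2$, $x_k<2$ and $\tilde x_k<0$ for $t_1/\varepsilon$ periods. In this region the drift in (10) is a smooth function of $x$ alone. Also $F^k_{10}=-u^k(a)$.

Let $\Sigma(R)$ be the asymptotic covariance of $(u^k(a))_k$ under $\mathbf P_R$. This chain is a product of two-state chains with holding probabilities at least $1/2$. It is reversible with nonnegative eigenvalues, so $\Sigma(R)$ dominates the stationary covariance. The latter is positive definite. Indeed, $\sum_k\alpha_ku^k$ vanishes when nobody enters and equals $\alpha_k\theta/K$ when only $k$ enters.

Consider any sequence $\varepsilon\to0$ with convergent initial states, and apply (4) to $F_{10}$. By Lemma A.1, the conditional covariances of the bounded martingale differences average to $\Sigma$ along the limiting solution of (10). The martingale functional central limit theorem [15, Theorem 7.1.4] states that martingales with uniformly vanishing jumps, whose predictable covariations converge to a continuous deterministic function, converge to the Gaussian martingale with that covariation.

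Together with Gronwall's inequality, this shows that the difference of the two $x$-paths, divided by $\sqrt\varepsilon$, converges in law to the solution of
$$dZ=\mathsf J(t)Z\,dt+(2\Sigma(t))^{1/2}d\mathsf B,\qquad Z(0)=0.$$
Here $\mathsf J$ is the Jacobian of the drift and $\mathsf B$ is a Brownian motion. The vector $Z(t_1)$ is a nondegenerate Gaussian.

Let $\xi$ be the difference of the two $w$-vectors. Since $\mathcal S_J$ is compact, for each $L$ there is $p_L>0$ such that
$$\Pr\{\chi(\xi(t_1))\ge L\sqrt\varepsilon\}\ge p_L\tag{15}$$
for all initial states and all small $\varepsilon$.

*Amplification.* Restart the construction of Appendix A for both copies at $t_1$, and let $\xi$ now be the difference of the smoothed $w$-paths. With conditional probability $1-o(1)$, the smoothed paths stay within $o(1)$ of the iterates over the time considered.

Suppose both copies remain in $\mathcal S_J$. The difference of their values of $y_k$ is $-\kappa_k\xi_k$, where $\kappa_k$ is the average of $|d\omega/dw|$ between the two values of $w_k$. Let $\Lambda$ be the same average between the two values of $w_{\min}$. Then $\Lambda\ge\Lambda_0>0$, with $\Lambda_0$ depending only on $K$ and $M$. Moreover, $\kappa_k=\Lambda+O(\beta)$ for $k\in J$, and $\kappa_k=O(1/B)$ otherwise. By (13) and (14),
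$$\xi_k'=\Lambda\big(\xi_k\mathbf 1\{k\in J\}-|J|\,\bar\xi\big)+O(\beta+1/B+\eta)\|\xi\|+\mathcal N,$$
where the implied constant does not depend on $\beta$, $B$ or $\eta$.

The leading term contributes $\Lambda U$ to $U'$. Its contribution to $W'$ is at most
$$-\Lambda(|J|-1)|\bar\xi|+\tfrac12\Lambda|J||\bar\xi|\le0.$$
Since $\|\xi\|=O(U+W)$, we can fix $\beta$ and $B$, and then take $\eta$ small, so that
$$\chi'\ge\Lambda_0U-\tfrac12\Lambda_0(U+W)-|\mathcal N|=\tfrac12\Lambda_0\chi-|\mathcal N|.$$
Measuring fast time from $t_1$, we obtain
$$\chi(\tau)\ge e^{\Lambda_0\tau/2}\Big(\chi(0)-\int_0^\infty e^{-\Lambda_0u/2}|\mathcal N(u)|\,du\Big).$$
The integral has conditional mean at most $\Gamma\sqrt\varepsilon$. For large $L$, it is therefore at most $L\sqrt\varepsilon/2$ with conditional probability at least $1/2$.

But $\chi$ is bounded while both copies lie in $\mathcal S_J$. By (15), with probability at least $p_L/3$, one copy leaves within time $\Gamma\log(1/\varepsilon)$. ∎

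Divide $[t_0,t^*/2]$ into $K$ equal intervals. Suppose $|J|\ge2$ throughout. Then $J$ is constant on one of these intervals, and by Step 2 the iterates lie in $\mathcal S_J$ during its second half.

Since $t^*/\log(1/\varepsilon)\to\infty$, Lemma C.1 and the Markov property show that this has probability $o(1)$ for each interval and each $J$. Hence, with probability tending to one, $J$ is reduced to a single agent $k$ by time $t^*/2$.

*Step 4: The last contender becomes the entrant.* Take $B$ large enough that $\omega(B)\le\theta/(2K)$. By (c) and (13), within bounded fast time either $X_k$ reaches $1$, or $w_k'\le-\theta/2+O(\eta)$ holds until it does. So $X_k$ reaches $1$ within bounded fast time. At the first such moment, (13) forces $y_{-k}\le\theta+O(\eta)$.

Now consider a further fast-time interval of bounded length. While $X_k\le2$ we have $y_k\ge1/6$. Also $x_k\ge-O(\nu)$ on this interval. Equations (10) and (12) give
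$$X_l'\ge y_l/(12K)-O(\eta)\qquad(l\ne k).$$
No $X_l$ can fall by more than $O(\eta)$, so $y_{-k}\le\theta+O(\eta)$ persists. Then $X_k'\le O(\eta)$, and $X_k$ stays below $2$ for small $\eta$.

The same inequality brings every $X_l$ above $2D$ within a fast time depending only on $K$ and $M$. At that moment,
$$-O(\nu)\le x_k<2\nu,\qquad y_l<\theta/(4K)\quad(l\ne k).\tag{16}$$

*Step 5: The roles persist.* Put $\rho=-x_k$. We claim that the region
$$\rho\ge-2\nu,\qquad(1+|c_{kk}|)\rho\le2\theta,\qquad Y(x_l)\le f:=\frac\theta{4K}+12K\gamma\rho^+\ \ (l\ne k)\tag{17}$$
is never left. It contains the states (16).

Note that $|c_{kk}|\ge\lambda(1-1/K)\ge\gamma/(2M)$. In the region (17), it follows that $\gamma\rho\le4M\theta$ and $f\le49KM\theta<1/6$. Hence $x_l\ge2\nu$ and $y_l=Y(x_l)$ for $l\ne k$, while $y_k\ge1/6$. Equation (10) gives
$$\dot\rho=\frac{y_k(\theta-y_{-k})}K-\rho-\sum_{l\ne k}c_{kl}(x_l+\rho)+o(1).$$
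In particular, $\dot\rho=O(1)$. Let $c_1=\theta/(48K^2)$. We check the three boundaries.

- *Upper bound on $\rho$.* At $(1+|c_{kk}|)\rho=2\theta$, we have $\dot\rho\le-\theta+o(1)<0$.
- *The other agents.* At $y_l=f$,
$$\dot x_l\ge\frac f{12K}-\gamma\rho^+-O(\eta)=c_1-O(\eta).$$
Thus $\dot y_l=-2y_l^2\dot x_l/\nu\le-c_2/\nu$, where $c_2>0$ depends only on $K$ and $M$. Meanwhile $|\dot f|=O(\gamma)=O(\eta^2/\nu)$. So $y_l-f$ decreases for small $\eta$.
- *Lower bound on $\rho$.* If $(1+\gamma)\rho\le c_1$, then $y_{-k}\le Kf\le\theta/2$, and
$$\dot\rho\ge\frac\theta{12K}-c_1-O(\eta)\ge c_1 .$$

This proves the claim. The last inequality also shows that, after a bounded time, $\rho\ge c_1/(1+\gamma)$ until time $t^*$.

*Step 6: The true regret.* Let $Q=\sum_{l\ne k}q^l_{10}$. The columns of $C$ sum to zero, so (6) gives
$$\dot Q=-Q+(Cx)_k+o(1).$$
By Step 5,
$$(Cx)_k\ge|c_{kk}|\rho\ge\frac{c_1\gamma}{2M(1+\gamma)}$$
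on an interval that ends at $t^*$ and whose length tends to infinity. Since $s^l_{10}=x_l+q^l_{10}$ and $x_l\ge0$, some agent $l\ne k$ has
$$s^l_{10}(t^*)\ge\frac{c_1\gamma}{2KM(1+\gamma)}-o(1).$$
Finally, $\operatorname{gap}(z_n)\ge s^l_{10}(t^*)-o(1)$. This proves Theorem 2(iii). ∎

*Proof of Corollary 1.* In view of Theorem 2, it remains to show that $g^*\ge\sqrt\nu/5$. Take $u^k=-a^k$. Then $H^k_{10}=y_k\ge Y(x_k)$ and $x_k\le\sqrt{2\nu}+\mathcal N$. By (5),
$$s^k_{10}(t)\ge(1-e^{-t})\,Y(\sqrt{2\nu})+\mathcal N.$$
For $\nu\le1$ we have $Y(\sqrt{2\nu})\ge\sqrt\nu/5$. ∎

The same game shows that the order $\sqrt\nu$ in Theorem 1 cannot be improved.
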